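# ONE-PASS MONTE CARLO INTEGRATION OF ANALYTIC FUNCTIONS: LARGE MEMORY OR SUPERPOLYNOMIALLY MANY SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods which read, once each, $n$ values of a function at independent uniform points of $[0,1]^d$, and which keep $M$ bits between two readings. For a fixed dimension and a fixed class of analytic functions, iterated control variates give $L$ correct bits of the integral from a number of samples polynomial in $L$. To do so they store an approximation of the whole integrand, that is about $L^{d+1}$ bits. We prove that no method, linear or not, can do much better: $M\ge cL^{d+1}/(\log n)^{2d+1}$ whenever $n\ge L\ge C(\log n)^3$. Saving any fixed power of $L$ in memory therefore costs $\exp(L^{\Omega(1)})$ samples. We also build a recursive method which, for $n\ge L^C$, uses $O(L(1+L\log L/(\log n)^2)^d)$ bits. Where both bounds apply, they differ by a factor $O(\log n\,(\log L)^d)$.

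**Keywords:** Monte Carlo integration, Iterated control variates, Analytic functions, Bounded memory, Lower bounds.

## Introduction

Random samples can give a very accurate integral when the integrand is smooth. The iterated control variates of Maire [11] reach about fourteen digits for the exponential function from one or two thousand values. Each value is used once and then forgotten. What the method keeps is an $L^2$ approximation of the integrand, as accurate as the integral itself. For an analytic function of $d$ variables and an accuracy $2^{-L}$, this means about $L^d$ coefficients of $L$ bits each, although the answer has only $L$ bits.

In [11] this approximation appears as an extra benefit. We ask whether the room it takes is necessary. If the points could be chosen, a Gauss rule and one accumulator would suffice. With random points, one could still hope to combine the values as they arrive and keep much less. We prove that this is impossible up to logarithmic factors. With polynomially many samples, computing the integral in one pass requires almost as much memory as describing the function.

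In the first part, we define one-pass methods and prove a lower bound for polynomial integrands. It holds even if the values are exact and the computation between two samples is unlimited. The proof uses a random polynomial made of layers of decreasing size, with one layer for each doubling of the number of samples.

In the second part, we deduce the bound for analytic functions. We then describe a recursive method whose memory is within a factor $O(\log n\,(\log L)^d)$ of this bound when $n\ge L^C$ and $L\ge C(\log n)^3$. The same method reaches the accuracy $2^{-L}$ with only $O(L)$ bits of memory if it is given $\exp(O(\sqrt{L\log L}))$ samples. The longer proofs are in the appendix.

## 1. A global study of one-pass methods

### 1.1. A few words on memory

**1.1.1. Principle.** Let $D=[0,1]^d$ and $I(f)=\int_Df(x)\,dx$. A *one-pass method* with $n\ge2$ samples and $M$ bits consists of:

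- a set of $W=2^M$ states, with an initial state and a real output attached to each state;
- stochastic $W\times W$ matrices $\Pi_t(x,y)$, $1\le t\le n$, which are Borel functions of $(x,y)\in D\times\mathbb R$.

At time $t$ the state moves according to $\Pi_t(X_t,f(X_t))$, where the $X_t$ are independent and uniform on $D$. We call $Y(f)$ the output of the last state. The method *integrates a class to $L$ bits* if
$$P\big(|Y(f)-I(f)|\le2^{-L}\big)\ge\tfrac34$$
for every $f$ in the class. Only what is kept between two samples is counted. The points can be neither chosen nor read again.

Logarithms are in base 2. We write $\mathcal P_m$ for the polynomials of total degree at most $m$. Their dimension $p$ satisfies $(m/d)^d\le p\le(m+1)^d$. The orthonormal basis $e_1=1,e_2,\dots,e_p$ of products of Legendre polynomials satisfies
$$\sum_ke_k(x)^2\le(m+1)^{2d}.\tag{1}$$
For $v\in\mathcal P_m$, Markov's inequality on a cube $Q$ of side $h$ reads
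$$\sup_Q|\partial_iv|\le2m^2h^{-1}\sup_Q|v|.\tag{2}$$
The inequality of Brudnyi and Ganzburg [3] states that, for $E\subset D$ of measure $|E|>0$,
$$\|v\|_\infty\le(4d/|E|)^m\sup_E|v|.\tag{3}$$

**1.1.2. Iterated control variates.** Starting from $a^{(0)}=0$, the method of [11] puts $f^{(j)}=\sum_ka_k^{(j)}e_k$ and uses $N$ new points to compute
$$a_k^{(j+1)}=a_k^{(j)}+\frac1N\sum_{i=1}^N(f-f^{(j)})(X_i)\,e_k(X_i).$$
Its geometric convergence is well known; see also Gobet-Maire [7], Wasilkowski-Woźniakowski [17] and Krieg [10]. We only add the count of bits.

**Proposition 1.1.** *Let $L\ge3$ and $m\ge1$. This method integrates to $L$ bits all $f$ with $\|f\|_\infty\le1$ and $\operatorname{dist}_\infty(f,\mathcal P_m)\le2^{-2L}$, using $8L(m+1)^{2d}$ samples and $O_d(m^d(L+\log m))$ bits.*

*Proof.* Take $N=4(m+1)^{2d}$ and let $a$ be the vector of exact coefficients. Given the past, $a^{(j+1)}$ has mean $a$. By (1), its total variance is at most $\|f-f^{(j)}\|_2^2/4$.

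Round each addition to within $2^{-2L}/(Np)$, and clip the coefficients to $[-1,1]$ after each step. Clipping does not increase the error. The root mean square $\epsilon_j$ of $|a^{(j)}-a|$ then satisfies $\epsilon_0\le1$ and $\epsilon_{j+1}\le\frac12\epsilon_j+\frac32\,2^{-2L}$. Hence $\epsilon_{2L}\le2^{2-2L}\le2^{-L-1}$, and $a_1^{(2L)}$ is a suitable output. The method stores $2p$ numbers of $O_d(L+\log m)$ bits. □

**1.1.3. Earlier lower bounds.** The alternative between a large memory and a very large sample was discovered by Raz [14] for learning parities. Garg-Raz-Tal [6] and Beame-Oveis Gharan-Yang [1] extended it to other discrete problems, including polynomials over finite fields. There, a small state cannot predict the next value at all. This fails for real analytic functions, whose leading digits are easy to predict.

For noiseless Gaussian regression with subquadratic memory, Sharan-Sidford-Valiant [16] and then [13] proved that precision has a cost in samples. At accuracy $2^{-L}$, the factor obtained in [13] is of order $L$. Raz-Zhan [15] and Dinur [4] proved quadratic time-space tradeoffs for Boolean functions of randomly queried bits. A survey is given in [2]. We know of no earlier superpolynomial bound of this kind for numerical integration.

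Three of our tools have discrete ancestors. They are the second moment argument of the leftover hash lemma [8], the recursion on halves of Nisan [12], and the stopped expansion of a matrix product of Forbes-Kelley [5].

### 1.2. The lower bound for polynomials

**Theorem 1.2.** *There are constants $c,C>0$, depending only on $d$, with the following property. Assume that*
$$n\ge L\ge C(\log n)^3,\qquad C\le m\le L/(\log n)^2.$$
*If a one-pass method with $n$ samples and $M$ bits integrates to $L$ bits all $f\in\mathcal P_m$ with $\|f\|_\infty\le2^{-L/2}$, then*
$$M\ge c\,\frac{m^dL}{\log n}.$$
*The same holds if the probability of success is only $2/3$.*

In this range, no method can improve on the memory of Proposition 1.1 by more than a factor $O(\log n)$.

The idea of the proof is as follows. A random polynomial hides small perturbations of its values at a few random points, unless these points are remembered accurately. With $M$ bits, this can be done only for a limited number $r$ of points. Suppose that a block of samples is sensitive to small perturbations only through terms involving fewer than $r$ of its samples. Two consecutive blocks then involve fewer than $2r$ samples, and one new layer in the integrand brings this number back to $r$.

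### 1.3. Properties of one-pass methods

**1.3.1. Study of the sample points.** We need to interpolate on all small subsets of the sample at once.

**Lemma 1.3.** *There is a constant $C_0\ge1$, depending only on $d$, such that the following holds with probability at least $1-1/n$. For every $U\subset\{1,\dots,n\}$ and every $t\in U$, there is a polynomial of degree at most $C_0|U|^{1/d}$ and of supremum norm at most $n^{C_0|U|^{1/d}}$ which equals $1$ at $X_t$ and $0$ at the other $X_s$, $s\in U$.*

*Proof.* See section 3.1. □

We now fix the parameters for Theorem 1.2. By adding samples which are ignored, we may assume that $n=2^J$. We then have $m\le4L/J^2$, $L\ge CJ^3/8$ and $m\le n$. Let $r$ be the largest power of two such that
$$C_0(3r)^{1/d}\le\frac m{512(d+2)}.$$
Then $r\le m^d$, and $r$ is at least a constant times $m^d$. We put
$$\eta=2^{-L/(8(d+2)J)},\qquad\gamma=\eta^{1/8},\qquad\Gamma=\eta^{-1/16},\qquad\kappa=1/\lceil12drm^2\Gamma\rceil.$$
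If $C$ is large enough, then $n\ge16$, $r\ge2$ and
$$\gamma\le n^{-16J},\qquad8(\kappa^{-1}+\sqrt p\,\Gamma^2)\le\eta^{-1/4},\qquad r\sqrt p\,(m+1)^d\le\frac1{4\eta}.\tag{4}$$
Indeed $\log(1/\gamma)\ge CJ^2/(512(d+2))$, while $m,r,p\le(n+1)^d$.

Let $Q_t$ be the cube of the grid of mesh $\kappa$ which contains $X_t$. We call these cubes *separated* if the following holds for every $U$ with $|U|\le3r$ and all points $x_s\in Q_s$, $s\in U$. For each $t\in U$, some polynomial of degree at most $m/4$ and supremum norm at most $2\Gamma$ equals $1$ at $x_t$ and $0$ at the other $x_s$.

The cubes are separated on the event of Lemma 1.3. For $|U|\le3r$, the polynomials $v_t$ of that lemma have degree at most $m/4$ and norm at most $2^{mJ/(512(d+2))}\le\Gamma$. By (2), the entries of the matrix $(v_t(x_s))$ differ from those of the identity by at most $1/(6r)$. Its inverse therefore has absolute row sums at most $2$. Applying this inverse to the $v_t$ gives the required polynomials.

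In the next two paragraphs we condition on a separated family of cubes. The $X_t$ are then independent and uniform on the $Q_t$.

**1.3.2. Study of one layer.** Let $\nu$ be the law of $\sum_{k\le p}\xi_ke_k$, where the $\xi_k$ are independent and uniform on $[-1,1]$. A *layer* $g$ is a sum of $r$ independent polynomials of law $\nu$. By (1) and (4), $\|g\|_\infty\le1/(4\eta)$.

**Lemma 1.4.** *Let $S\subset U\subset\{1,\dots,n\}$ with $|S|\le r$ and $|U|\le3r$. Let $\Phi:D^U\times\mathbb R^U\to\mathbb C$ and $u_t:D\to\mathbb R$ be Borel functions with $|\Phi|\le1$ and $|u_t|\le\eta$. Put*
$$Z(g)=E_X\sum_{T\subset S}(-1)^{|S\setminus T|}\,\Phi\Big((X_t)_{t\in U},\big(g(X_t)+1_{t\in T}\,u_t(X_t)\big)_{t\in U}\Big).$$
*Then $E_g|Z(g)|\le\gamma^{|S|}$.*

*Proof.* See section 3.2. □

**1.3.3. Study of the transition matrices.** Let $g_1,g_2,\dots$ be independent layers, and put
$$\sigma_i=2^{-L/2}\eta^{2i},\qquad f_0=0,\qquad f_i=\sum_{j=1}^i\sigma_jg_j.$$
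We say that a Borel function $h$ is *small at level $i$* if $\|h\|_\infty\le\eta\sigma_i/2$. The bound on the layers gives
$$h\text{ small at level }i+1\ \Longrightarrow\ \sigma_{i+1}g_{i+1}+h\text{ small at level }i.\tag{5}$$

For a function $\varphi$, let $A_t(\varphi)=E_X\Pi_t(X_t,\varphi(X_t))$. This is a stochastic matrix. We take as matrix norm the largest absolute row sum, which is submultiplicative.

Let $H$ be an interval of times and $S\subset H$ a set of *marked* times. Let $h_t,h'_t$ be deterministic functions which are small at level $i$. A *product of level $i$ and order $|S|$* is a matrix $K=\prod_{t\in H}R_t$, taken in the order of time, where
$$R_t=\begin{cases}A_t(f_i+h_t)&\text{if }t\notin S,\\A_t(f_i+h'_t)-A_t(f_i+h_t)&\text{if }t\in S.\end{cases}$$

**Lemma 1.5.** *Assume that $W^2\le\gamma^{-r/4}$. With expectations taken over the layers, we have:*

*(i) Every product of level $J$ and order $r$ satisfies $E\|K\|\le\gamma^{r/2}$.*

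*(ii) Let $\alpha$ be a fixed probability row vector and $\beta$ a fixed column vector with entries of modulus at most $1$. Every product on $\{1,\dots,n\}$ of level $\ell=J+\log r$ and order $1$ satisfies $E|\alpha K\beta|\le\gamma^{1/2}$.*

*Proof.* See section 3.3. □

**1.3.4. Proof of Theorem 1.2.** Suppose that $M\le rL/(512(d+2)J)$, which is the assumption of Lemma 1.5. It is enough to reach a contradiction.

Put $\theta=2^{2-L}$. Since $\ell\le(d+1)J$, we have $\eta\sigma_\ell/2\ge2^{-3L/4-1}\ge\theta$. The constant $\theta$ is thus small at level $\ell$. By (5), both $f=f_\ell$ and $f+\theta$ belong to the class of the theorem.

For a fixed integrand $\varphi$, let $\chi(\varphi)=E\exp(\mathrm i\pi Y(\varphi)/\theta)$, without conditioning on the cubes. Success with probability $2/3$ gives
$$\operatorname{Re}\big(e^{-\mathrm i\pi I(f)/\theta}\chi(f)\big)\ge\tfrac23\cos\tfrac\pi4-\tfrac13>\tfrac18.$$
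Since $I(f+\theta)=I(f)+\theta$, the same expression with $\chi(f+\theta)$ in place of $\chi(f)$ is less than $-1/8$. Hence $|\chi(f+\theta)-\chi(f)|>1/4$ for all values of the layers.

Given the cubes, the expectation defining $\chi(\varphi)$ equals $\alpha\prod_tA_t(\varphi)\beta$. Here $\alpha$ is the initial law and $\beta$ lists the values of $\exp(\mathrm i\pi Y/\theta)$ on the states. The difference $\prod_tA_t(f+\theta)-\prod_tA_t(f)$ telescopes into $n$ products of level $\ell$ and order $1$. The cubes fail to be separated with probability at most $1/n$. Averaging over the layers and using Lemma 1.5, we obtain
$$E|\chi(f+\theta)-\chi(f)|\le\frac2n+n\gamma^{1/2}<\frac14.$$
This is the contradiction. □

## 2. The analytic case

### 2.1. Geometric decay of the approximation error

For $\rho>1$, let
$$\mathcal A_\rho=\{f:\ \|f\|_\infty\le1,\ \operatorname{dist}_\infty(f,\mathcal P_m)\le\rho^{-m}\text{ for all }m\ge0\}.$$
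Every function analytic in a neighbourhood of $D$ is a multiple of an element of some $\mathcal A_\rho$. Describing the elements of such a class to within $2^{-L}$ takes a number of bits of order $L^{d+1}$; see Kolmogorov-Tikhomirov [9].

Let $M^*(n,L)$ be the least memory of a one-pass method with $n$ samples which integrates $\mathcal A_\rho$ to $L$ bits. It is infinite if there is no such method.

**Theorem 2.1.** *There are constants $c,C,L_0>0$, depending only on $d$ and $\rho$, such that the following holds for $L\ge L_0$.*

*(i) If $n\ge L\ge C(\log n)^3$, then*
$$M^*(n,L)\ge c\,\frac{L^{d+1}}{(\log n)^{2d+1}}.$$

*(ii) If $n\ge L^C$, then*
$$M^*(n,L)\le CL\Big(1+\frac{L\log L}{(\log n)^2}\Big)^d.$$

*Proof.* For (i), take $m=\lfloor L/(\log n)^2\rfloor$. If $L_0$ is large, then $\rho^{-m}\ge2^{-L/2}$. The class $\mathcal A_\rho$ therefore contains the class of Theorem 1.2, which gives the bound. Part (ii) is proved in section 2.2. □

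**Corollary 2.2.** *Fix $d$, $\rho$ and $0<s\le d$, and consider one-pass methods which integrate $\mathcal A_\rho$ to $L$ bits, as $L\to\infty$.*

*(i) With $O(L^{d+1})$ bits, $O(L^{2d+1})$ samples suffice. Any method using polynomially many samples needs $\Omega(L^{d+1}/(\log L)^{2d+1})$ bits.*

*(ii) Any method with $O(L^{d+1-s})$ bits needs $\log n=\Omega(L^{\min(s/(2d+1),\,1/3)})$. Some method with $O(L^{d+1-s})$ bits has $\log n=O(L^{s/(2d)}\sqrt{\log L})$.*

*Proof.* The upper bounds follow from Proposition 1.1 and Theorem 2.1 (ii). For the lower bounds, put $n'=\max(n,L)$. Either $L<C(\log n')^3$, or Theorem 2.1 (i) applies to $n'$. □

In dimension one, for instance, a memory of order $L^2$ allows polynomially many samples. With a bounded number of $L$-bit registers, $\exp(\Omega(L^{1/3}))$ samples are necessary. With a large enough constant number of them, $\exp(O(\sqrt{L\log L}))$ samples are sufficient.

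**Remark 2.3.** The lower bound also holds, with other constants, for points drawn from a fixed density $w$ such that $\int w^{1+\varepsilon}<\infty$ for some $\varepsilon>0$. This covers the Tchebychef density used in [11].

Indeed, if $R$ is a large enough power of $n$, all $n$ points satisfy $w\le R$ with probability $1-o(1)$. Accept a uniform point with probability $w1_{w\le R}/R$. This simulates the method from $n^{O(1)}$ uniform samples, with $O(\log n)$ more bits for a counter. The probability of success stays above $2/3$.

### 2.2. A recursive method with small memory

The method approximates a point value by a local rule on nearby samples. The error of this rule is a small linear form. We write it as a combination of point values and correct it by recursion. The memory is saved through the order of the corrections: the last digits of the sample points are treated and erased before the longest recursive calls begin.

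**2.2.1. Quality of the local approximation.** Let $m=\lceil4L/\log\rho\rceil$. We give the linear forms on $\mathcal P_m$ the norm dual to $\|\cdot\|_\infty$, and we write $\delta_x$ for evaluation at $x$.

Let $z_1,\dots,z_p$ be Fekete points of $\mathcal P_m$ in $D$, that is, points maximising the modulus of the interpolation determinant. Their Lagrange polynomials $\lambda_j$ are bounded by $1$. Every linear form $\mu$ thus satisfies
$$\mu=\sum_j\mu(\lambda_j)\,\delta_{z_j},\qquad|\mu(\lambda_j)|\le\|\mu\|.\tag{6}$$

**Lemma 2.4.** *Let $a,q\ge1$ be integers, $B=\dim\mathcal P_{q-1}$ and $z\in D$. There are $B$ dyadic cubes in $D$, of side at least $c_d2^{-a}/(m^2q^2B)$, with the following property. For any points $x_1,\dots,x_B$, one in each cube, there are weights $w_i\in[-2,2]$ such that*
$$\Big\|\delta_z-\sum_iw_i\delta_{x_i}\Big\|\le2^{-aq-1}.$$

*Proof.* See section 3.4. □

**2.2.2. Description of the algorithm.** In Theorem 2.1 (ii) we may assume that $n\le2^L$, since the bound is already of order $L$ at $n=2^L$. We put
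$$a=\Big\lfloor\frac{\log n}{3d}\Big\rfloor,\qquad q=\Big\lceil\frac{54d(d+1)L\log L}{(\log n)^2}\Big\rceil,\qquad b=aq,\qquad k_0=\lceil3L/b\rceil.$$
If $n\ge L^C$, with $C$ and then $L_0$ large enough, we have
$$q\le L,\qquad\log L\le b\le2L,\qquad2B(1+4dm^2)\le2^b,\qquad1+p\le L^{d+1},$$
and the cubes of Lemma 2.4 have side at least $2^{-5L}$.

Let $\mu=\delta_z-\sum_iw_i\delta_{x_i}$ be as in Lemma 2.4. For $l\ge1$, let $\omega_l$ be the list of the $x_i$ and $w_i$, with each coordinate rounded down to a multiple of $2^{-(l+2)b}$. Let $\mu_l$ be the same form built from $\omega_l$, and put $\mu_0=0$. By (2) and Lemma 2.4,
$$\|\mu-\mu_l\|\le\tfrac12\,2^{-(l+1)b}\quad(l\ge0),\qquad\|\mu_l-\mu_{l-1}\|\le2^{-lb}\quad(l\ge1).\tag{7}$$
The point $z$ and the list $\omega_l$ determine all of $\mu_0,\dots,\mu_l$.

The method has a single accumulator, initially zero, which is rounded to within $2^{-4L}$ after each addition. For $1\le k\le k_0$, the procedure $\mathrm{Add}(z,\zeta,k)$ adds to it an approximation of $\zeta f(z)$, as follows.

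1. Wait in turn for one sample in each of the $B$ cubes attached to $z$. Round the points down to multiples of $2^{-5L}$, which gives points $x_i$ in the same cubes. Round the values to numbers $y_i$, to within $2^{-4L}$.
2. Add $\zeta\sum_iw_iy_i$ to the accumulator.
3. For $l=k-1,k-2,\dots,1$, keep only $\omega_l$ of the data of step 1, and for $j=1,\dots,p$ call
$$\mathrm{Add}\big(z_j,\ \zeta\,(\mu_l-\mu_{l-1})(\lambda_j),\ k-l\big).$$

The method calls $\mathrm{Add}(z_j,I(\lambda_j),k_0)$ for $j=1,\dots,p$ and returns the accumulator. By (6) and (7), every call satisfies $|\zeta|\le2^{-(k_0-k)b}$.

**2.2.3. Computation of the cost of the method.** We check in turn the number of samples, the error and the memory.

*Samples.* By induction, a call with parameter $k$ generates $(1+p)^{k-1}$ calls, itself included. Since $a\ge\log n/(6d)$, we have $k_0\le1+\log n/(3(d+1)\log L)$. The total number of calls is therefore at most
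$$(1+p)^{k_0}\le L^{d+1}n^{1/3}\le n.$$
The mean waiting time of a call is at most $2^{ad}L^{O(1)}\le n^{1/3}L^{O(1)}$, where the exponent does not depend on $C$. For large $C$ the mean total is at most $n/4$. The method thus ends within $n$ samples with probability at least $3/4$.

*Error.* Choose $v\in\mathcal P_m$ with $\|f-v\|_\infty\le2^{-4L}$, so that $\|v\|_\infty\le2$. In each call,
$$\zeta v(z)=\zeta\sum_iw_iv(x_i)+\zeta\sum_{l=1}^{k-1}(\mu_l-\mu_{l-1})(v)+\zeta(\mu-\mu_{k-1})(v).$$
By (6), the middle term is exactly what is passed to the recursive calls. By (7), the last term has modulus at most $2^{-k_0b}\le2^{-3L}$. By (2), $|y_i-v(x_i)|\le3\cdot2^{-4L}$.

Each call therefore contributes an error of at most $2^{-3L}+(6B+1)2^{-4L}\le2^{1-3L}$. There are at most $2^L$ calls, so a completed run has error at most $2^{1-2L}+2^{-4L}\le2^{-L}$.

*Memory.* The accumulator and the current call take $O(BL)$ bits. A call suspended at stage $l$ keeps $\omega_l$ and a few indices, that is $O(Blb)$ bits. The multipliers $\zeta$ need no storage, because they are functions of these data.

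A call suspended at stage $l$ lowers the parameter $k$ by $l$. The stages of all suspended calls thus add up to at most $k_0$, and these calls take $O(Bk_0b)=O(BL)$ bits in all. Since $B\le q^d$, this proves Theorem 2.1 (ii). □

## Conclusion

In fixed dimension, a one-pass method which integrates analytic functions to $L$ bits from polynomially many samples needs $L^{d+1-o(1)}$ bits of memory. Iterated control variates are therefore optimal in memory among such methods, up to logarithmic factors. A power of $L$ can be saved, but only with a stretched exponential number of samples.

Our two bounds do not coincide. A factor $O(\log n\,(\log L)^d)$ remains where both apply, and the exponents in Corollary 2.2 (ii) differ. We have also not counted the arithmetic between two samples, so we make no claim about the running time of the recursive method.

## 3. Appendix

### 3.1. Proof of Lemma 1.3

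For $k\ge2$, put $q_k=\lceil dk^{1/d}\rceil$ and $\tau_k=(4dn^5)^{-q_k}$. Let $\phi_k(x)$ be the vector of the values at $x$ of the orthonormal basis of $\mathcal P_{q_k}$. It has at least $k$ entries.

Let $F$ be a subspace of dimension less than $k$. A unit vector orthogonal to $F$ defines a polynomial $v\in\mathcal P_{q_k}$ with $\|v\|_\infty\ge1$ and $|v(x)|\le\operatorname{dist}(\phi_k(x),F)$. By (3), this distance is at most $\tau_k$ only on a set of measure at most $n^{-5}$.

Consider the following two properties.

- **(a)** For every $k\ge2$ and all disjoint sets of indices $U_1,U_2$ with $|U_1|<k=|U_2|$, some $\phi_k(X_s)$ with $s\in U_2$ is at distance more than $\tau_k$ from the span of the $\phi_k(X_u)$, $u\in U_1$.
- **(b)** $|X_s-X_t|_\infty\ge n^{-4}$ for all $s\ne t$.

By a union bound, both hold except with probability at most
$$\sum_{k\ge2}n^{2k}n^{-5k}+n^{-2}\le1/n.$$
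We assume them from now on.

Fix $t$, and let $V$ be a set of at least four other indices. Put $k=2\lfloor|V|/4\rfloor$. Choose $V'\subset V$ of size $k$ so that the vectors $\phi_k(X_s)$, $s\in V'$, span the largest volume. Since $|V|\ge2k$, repeated use of (a) shows that this volume is positive.

Let $s\in V'$. By (a), some vector indexed by $V\setminus V'$ is at distance more than $\tau_k$ from the span indexed by $V'\setminus\{s\}$. By maximality, so is $\phi_k(X_s)$. Hence there is $v_s\in\mathcal P_{q_k}$, with $\|v_s\|_2\le1/\tau_k$, which equals $1$ at $X_s$ and $0$ at the other points of $V'$.

Let $v$ be the sum of the $v_s$ over one half of $V'$. Each of $v$ and $1-v$ vanishes on one half of $V'$, and one of them has modulus at least $1/2$ at $X_t$. Normalising it, we obtain a polynomial of $\mathcal P_{q_k}$ which equals $1$ at $X_t$ and vanishes at $k/2\ge|V|/7$ points of $V$. By (1), its norm is at most
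$$2\big(1+k(q_k+1)^d/\tau_k\big)=n^{O_d(q_k)}.$$

Start from $V=U\setminus\{t\}$, remove these points, and repeat until at most three remain. By (b), each remaining point is a zero of an affine function which equals $1$ at $X_t$ and has norm at most $n^4$. Now multiply all the factors. The sizes of the sets $V$ decrease geometrically, so the degrees add up to $O_d(|U|^{1/d})$. The norm of the product is $n^{O_d(|U|^{1/d})}$. □

### 3.2. Proof of Lemma 1.4

Write $Z(g)=E_X\Psi(X,g)$, so that $|\Psi|\le2^{|S|}$. Let $X'$ be an independent copy of $X$ in the same cubes. Then
$$E_g|Z(g)|^2=E_{X,X'}E_g\big[\Psi(X,g)\overline{\Psi(X',g)}\big].$$
Call $t\in S$ *good* if the first coordinates of $X_t$ and $X'_t$ differ by at least $\sqrt\eta$. These events are independent, and each fails with probability at most $2\sqrt\eta/\kappa$.

Fix $X$ and $X'$, and let $S'$ be the set of good indices. For $t\in S'$, let $v_t$ be the product of three polynomials, each equal to $1$ at $X_t$:

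- one which vanishes at the $X_s$, $s\in U\setminus\{t\}$;
- one which vanishes at the $X'_s$, $s\in U\setminus\{t\}$;
- an affine function of the first coordinate which vanishes at $X'_t$.

The first two are given by the separation of the cubes. Thus $v_t\in\mathcal P_m$ and $\|v_t\|_\infty\le4\Gamma^2/\sqrt\eta$.

Put $w_t=u_t(X_t)v_t$. Adding $w_t$ to $g$ adds $u_t(X_t)$ to $g(X_t)$ and changes none of the other values involved. Consequently
$$\Psi(X,g)\overline{\Psi(X',g)}=\sum_{T\subset S'}(-1)^{|S'\setminus T|}\,G\Big(g+\sum_{t\in T}w_t\Big).$$
Here $G(g)$ is $\overline{\Psi(X',g)}$ times the alternating sum defining $\Psi(X,g)$, taken with $S\setminus S'$ in place of $S$. In particular $|G|\le2^{|S|+|S\setminus S'|}$.

The expectation in $g$ is the integral of $G$ against the convolution of $\nu^{*r}$ with the signed measures $\delta_{w_t}-\delta_0$, $t\in S'$. As $|S'|\le r$, we can pair each of these measures with its own factor $\nu$. In the basis $(e_k)$, the law $\nu$ is uniform on $[-1,1]^p$. Therefore $\nu*(\delta_{w_t}-\delta_0)$ has total variation norm at most
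$$\sum_k|\langle w_t,e_k\rangle|\le\sqrt p\,\|w_t\|_\infty\le4\sqrt p\,\Gamma^2\sqrt\eta.$$
The total variation norm is submultiplicative under convolution, so
$$\big|E_g\big[\Psi(X,g)\overline{\Psi(X',g)}\big]\big|\le2^{|S|}\,2^{|S\setminus S'|}\big(4\sqrt p\,\Gamma^2\sqrt\eta\big)^{|S'|}.$$
Averaging over $X,X'$ and using (4), we get
$$E_g|Z(g)|^2\le\big(8\sqrt\eta\,(\kappa^{-1}+\sqrt p\,\Gamma^2)\big)^{|S|}\le\eta^{|S|/4}=\gamma^{2|S|}.$$
The lemma follows from the Cauchy-Schwarz inequality. □

### 3.3. Proof of Lemma 1.5

*The expansion.* Let $K$ be a product of level $i+1$ with marked set $S$, and let $k\ge\max(1,|S|)$. For $t\notin S$ we write
$$R_t=A_t(f_i)+\Delta_t,\qquad\Delta_t=A_t(f_{i+1}+h_t)-A_t(f_i).$$
We expand these factors from left to right. In each term we stop expanding as soon as $k$ factors $\Delta_t$ have been chosen. This gives $K=K'+K''$, where $K''$ collects the stopped terms.

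The sum $K''$ has at most $n^k$ terms. Split each marked factor into its two stochastic matrices, and fix $g_{i+1}$. By (5),

> $K''$ is a signed sum of at most $(2n)^k$ products of level $i$ and order $k$. $\qquad(8)$

The sum $K'$ has at most $n^k$ terms, indexed by the sets $T\subset H\setminus S$ with $|T|<k$. Such a term has the factors $R_t$ on $S$, $\Delta_t$ on $T$ and $A_t(f_i)$ elsewhere. Its norm is at most $4^k$, so $\|K'\|\le(4n)^k$.

Let $K_T$ be any term of this last form, with $|S|\le r$ and $|S\cup T|\le3r$. Fix $g_1,\dots,g_i$. Then $K_T$ depends on $g_{i+1}$ only through the factors in $U=S\cup T$. Replace these factors by
$$\Pi_t\big(x_t,\ f_i(x_t)+\sigma_{i+1}y_t+h_t(x_t)\big)-1_{t\in T}\,A_t(f_i),\qquad t\in U,$$
and multiply the resulting product by $\alpha$ on the left and by $\beta$ on the right. This defines a function $\Phi(x,y)$ bounded by $2^{|T|}$.

By the independence of the $X_t$, the number $\alpha K_T\beta$ is the quantity $Z(g_{i+1})$ of Lemma 1.4 for this $\Phi$ and for $u_t=(h'_t-h_t)/\sigma_{i+1}$. Since $|u_t|\le\eta$, we obtain
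$$E|\alpha K_T\beta|\le2^{|T|}\gamma^{|S|},\qquad E\|K_T\|\le W^2\,2^{|T|}\gamma^{|S|}.\tag{9}$$
The second bound follows by applying the first to each of the $W^2$ entries. This is the only place where the size of the memory enters.

*Proof of (i).* Let $\mathcal E_i$ be the supremum of $E\|K\|$ over the products of level $i$ and order $r$ on intervals of length at most $2^i$. An empty supremum is $0$. As $r\ge2$, we have $\mathcal E_0=0$.

Take a product $K$ entering the definition of $\mathcal E_{i+1}$. Write it as $K_1K_2$, on two intervals of length at most $2^i$, and expand both factors with $k=r$. We get
$$K=K_1''K_2+K_1'K_2''+K_1'K_2'.$$
For the first two terms we use (8), together with $\|K_2\|\le2^r$ and $\|K_1'\|\le(4n)^r$. The third is a sum of at most $n^{2r}$ terms $K_T$ with $|S|=r$ and $|T|<2r$, to which (9) applies. Since $n\ge16$,
$$\mathcal E_{i+1}\le\big(2^r+(4n)^r\big)(2n)^r\,\mathcal E_i+n^{2r}4^rW^2\gamma^r\le n^{3r}\big(\mathcal E_i+W^2\gamma^r\big).$$
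It follows that $\mathcal E_J\le n^{4rJ}W^2\gamma^r$. By (4) and the assumption on $W$, this is at most $\gamma^{r/2}$.

*Proof of (ii).* For $0\le j\le\log r$, put $r_j=r2^{-j}$. Let $\mathcal F_j$ be the supremum of $E|\alpha K\beta|$ over the products on $\{1,\dots,n\}$ of level $J+j$ and order $r_j$. We show by induction that $\mathcal F_j\le\gamma^{r_j/2}$. The case $j=0$ is (i).

Expand a product of level $J+j+1$ and order $r_j/2$ with $k=r_j$. By (8), the first bound of (9), and (4),
$$\mathcal F_{j+1}\le(2n)^{r_j}\big(\mathcal F_j+\gamma^{r_j/2}\big)\le2(2n)^{r_j}\gamma^{r_j/2}\le\gamma^{r_j/4}.$$
The case $j=\log r$ is (ii). □

### 3.4. Proof of Lemma 2.4

Let $h$ be the largest power of two such that $2^{d+3}dm^2h\le2^{-a}$. Let $Q\subset D$ be a closed dyadic cube of side $h$ containing $z$, and let $\xi_1,\dots,\xi_B$ be Fekete points of $\mathcal P_{q-1}$ in $Q$. For each $i$, take a closed dyadic subcube of $Q$ containing $\xi_i$, whose side is the largest power of two not exceeding $h/(4dq^2B)$.

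Let the $x_i$ lie in these subcubes. For $u\in\mathcal P_{q-1}$, inequality (2) gives
$$\sup_Q|u|\le\sum_i|u(\xi_i)|\le\sum_i|u(x_i)|+\tfrac12\sup_Q|u|.$$
The points $x_i$ are therefore unisolvent for $\mathcal P_{q-1}$, and their Lagrange polynomials are bounded by $2$ on $Q$. We take for $w_i$ the values of these polynomials at $z$.

Let $v\in\mathcal P_m$ with $\|v\|_\infty\le1$, and let $u$ be its Taylor polynomial of degree $q-1$ at $z$. Applying (2) $q$ times on $D$ gives $|v-u|\le(2dm^2h)^q$ on $Q$. The rule is exact for $u$, and $u(z)=v(z)$. Since $4B\le4q^d\le2^{(d+2)q}$, we conclude that
$$\Big|v(z)-\sum_iw_iv(x_i)\Big|\le2B(2dm^2h)^q\le2^{-aq-1}.\qquad\square$$
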